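# Causal inference with limited resources and unmeasured confounding: runner-up weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy makers who control a scarce treatment, such as donor organs, need to know what would happen if its supply or its allocation rule were changed. Existing weighting methods for this question assume that all confounders are measured. We show that this assumption can be removed when the registry records, for each treatment unit, the patients who were next in line. We study a single finite waiting list on which the chance of treatment may depend on unrecorded features of patients and units, including the potential outcomes. We require instead that allocation scores contain idiosyncratic noise and that many patients compete for each unit. We construct an estimator of the mean outcome under large changes in supply and priority that uses no confounders, no scores and no fitted model. With $n$ patients and $d$ names per unit, the minimax error is of order $n^{-1/2}+e^{-\Theta(d)}$. Thus, of the order of $\log n$ names are necessary and sufficient for the parametric rate. We also give confidence intervals from one list. When units arrive in homogeneous batches, a single runner-up suffices and the weights have a closed form.

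## 1. Introduction

When a treatment is scarce, giving it to one patient withholds it from another. The policy question is then what would happen to the whole waiting list if there were more of the treatment, less of it, or a different rule for sharing it. Sarvet et al. [1] formalized changes in supply through *proportionally-representative interventions*, which rescale every patient's probability of treatment by the common factor that exhausts the new supply. They used them to ask whether 'increased risk' livers should be abandoned or used more widely. Their analysis treats patients as independent, assumes no unmeasured confounding, and leaves changes in priority to future work.

Confounding is a serious obstacle here, because clinicians accept or decline an organ using information that no registry holds. Later work has allowed competition between patients and general priority rules at one time point [2], and efficient inference is available for interventions that rescale treatment odds or hazards [3, 4]. All of these results require measured confounders. Without them, sensitivity analysis gives bounds [5]. Another literature uses randomness in the allocation mechanism as an instrument. It identifies local effects in randomized queues [6, 7], the effect of a marginal change in capacity [8], or the benefit of transplantation in a joint model of choices and outcomes [9]. These approaches need a recorded instrument. We know of no earlier result that identifies the effect of a large change to a dynamic waiting list when confounders, scores and assignment probabilities are all unrecorded.

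We obtain such a result from the names at the top of each ranking. Comparing winners with runners-up is an established way to learn a local effect [10, 11]. A change in supply is harder to evaluate, because it alters who is still waiting, and hence who receives every later unit. We show that runners-up can be used to carry weights through time so that the weighted list evolves as the counterfactual list would. This gives a root-$n$ estimator (Theorem 1), the order of the number of names required (Theorem 2), and confidence intervals (Theorem 3). With finitely many intervals and homogeneous treatment types, one runner-up per unit is enough (Theorem 4). All proofs are in the appendices.

## 2. Data Structure

A waiting list has patients $i=1,\dots,n$ and treatment units $j=1,\dots,m$, indexed in order of arrival, with $m\le n$. A patient receives at most one unit. Let $Y_i(j)\in[0,1]$ be the outcome of patient $i$ after receiving unit $j$, and let $Y_i(0)\in[0,1]$ be the outcome without treatment. These are arbitrary fixed numbers. We condition throughout on them and on all other features of patients and units, including the untreated course of each patient's illness.

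Patient $i$ has a random score $D_{ij}\in(0,\infty]$ for unit $j$, with smaller scores preferred. An infinite score means that the patient is not yet listed, has died, is incompatible, or would refuse. Let $R_{ij}$ indicate that patient $i$ is untreated after unit $j$, with $R_{i0}=1$. When unit $j$ arrives, the untreated patients with finite scores are sorted by score as $I_{j0},I_{j1},\dots$, with ties broken by label. The unit goes to $I_{j0}$, and is discarded if the ranking is empty. We call $I_{j1},I_{j2},\dots$ the *runners-up*.

The observed data at *depth* $d$ are the first $d$ names for each unit and the realized outcomes $Y_1,\dots,Y_n$. A registry that records only recipients has depth 1. Scores are not observed.

Dropping the index $i$ gives a vector in $\mathbb R^n$. Vectors are multiplied coordinatewise, $\langle\cdot,\cdot\rangle$ is the inner product, $|\cdot|_1$ is the $\ell^1$ norm, and $\mathbf e_i$ is a coordinate vector. The $L^\nu$ norm of a random variable is $\|\cdot\|_\nu$.

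## 3. Interventions on supply and priority

A regime $g=(q,\rho)$ consists of known numbers $q_j\in[0,Q]$ and $\rho_{ij}\in[0,1]$, where $Q\geq1$. Under $g$, unit $j$ is replaced by $\lfloor q_j\rfloor$ or $\lceil q_j\rceil$ units of the same kind. Their number is drawn independently, with mean $q_j$. For each of these units, patient $i$ is independently passed over with probability $1-\rho_{ij}$, and the unit goes to the best-ranked patient who remains. Our estimand is

$$\psi(g)=\mathbb E\Big[\frac1n\sum_{i=1}^nY_i^g\Big],$$

where $Y_i^g$ is the outcome of patient $i$ when the entire list is run under $g$. It includes every displacement of one patient by another.

Current practice, $g_0$, has $q=\rho=1$. The policies studied in [1] are analogous to setting $q_j$ to $0$, $1.25$ or $1.5$ for increased risk organs and to $1$ for standard risk organs. Priority is changed through $\rho$, which may be any function of recorded waiting-list histories. For example, one can double the relative priority of a group, or reserve certain organs for it.

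## 4. Identification

Because there is only one list, we say that $\psi(g)$ is identified if it can be estimated consistently as $n\to\infty$, uniformly over the model. The model is defined by three conditions, with constants $L\geq1$ and $0<\gamma\le1$.

### 4.1. Imprecise scores

The scores $D_{ij}$ are mutually independent. On $[0,1]$, each has a density $f_{ij}$ such that

$$|f_{ij}(u)-a_{ij}|\le Lu\qquad\text{for some }a_{ij}\in[0,1].\tag{1}$$

Their laws on $(1,\infty]$ are unrestricted.

In words, a patient's features determine the chance of an excellent match, but not its exact quality. This is an analogue of the imprecise control condition used in regression discontinuity designs [10]. Since only ranks matter, (1) need only hold after an increasing transformation of the scores for each unit.

The condition holds for a weighted lottery in which patients refuse on private grounds: take $D_{ij}$ exponential with rate $a_{ij}$, with rate zero for a refusal. It also holds when patients are ranked by an arbitrary index $\log a_{ij}$ plus independent standard logistic or Gumbel noise.

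The $nm$ numbers $a_{ij}$ are unknown. They need not vary smoothly in $i$ or $j$, and they may be functions of the potential outcomes. The model therefore permits unmeasured, time-varying confounding by features of both patients and units.

### 4.2. Consistency

Under $g$, each unit that replaces unit $j$ has potential outcomes $Y(j)$ and a fresh, independent vector of scores with the law of $D_j$. In particular, being a runner-up has no effect of its own, and listing and acceptance behaviour do not respond to the regime.

### 4.3. Scarcity

Let $b_j=\rho_ja_j$. For a nonnegative vector $x$, let $p_j(x)=b_jx/\langle b_j,x\rangle$, with $p_j(x)=0$ if the denominator vanishes. Define

$$x_0=\mathbf 1,\qquad x_j=x_{j-1}-q_jp_j(x_{j-1}),\qquad t_j=\langle b_j,x_{j-1}\rangle.\tag{2}$$

Here $x_{ij}$ is the mass of patient $i$ left untreated in a deterministic version of the list. Let $s_j$ be the value of $t_j$ under $g_0$. We assume

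$$s_j\ge\gamma n\quad\text{and}\quad t_j\ge\gamma n\qquad\text{for all }j.\tag{3}$$

In words, many patients compete for each unit under both regimes. Individual positivity is not required, since any $a_{ij}$ may be zero.

Throughout, $c$ and $C$ are positive constants that may change between lines. They depend only on $\gamma,L,Q$ and on fixed quantities introduced below, such as $B$, $J$, $K$ and $\nu$. All statements are for $n$ larger than such a constant. In particular, $x_j\in[0,1]^n$.

### 4.4. Identification formulae

Corollary 1 in Appendix A shows that $\psi(g)$ is within $C(\log n)^2/n$ of the g-formula

$$\bar\psi(g)=\frac1n\Big\{\sum_{j=1}^mq_j\langle Y(j),p_j(x_{j-1})\rangle+\langle Y(0),x_m\rangle\Big\}.\tag{4}$$

When $\rho=1$, the treatment hazard in (2) is the hazard under current practice, $a_{ij}/s_j$, multiplied by the common factor $q_js_j/t_j$. So (4) describes a proportionally-representative intervention in calendar time, conditional on *all* of a patient's features. Its hazards are unknown.

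However, Lemma 1 shows that the first few names for unit $j$ are nearly independent draws from

$$\pi_j=a_jR_{j-1}/S_j,\qquad S_j=\langle a_j,R_{j-1}\rangle.$$

Let $W$ be a vector of weights that vanishes on treated patients. Put $v=\rho_jW$ and $\mu=\langle\pi_j,v\rangle$, so that $p_j(W)=\pi_jv/\mu$. Suppose $I_0$ and $I_1$ are drawn from $\pi_j$, and $G$ is independent of them with mean $1/\mu$. Then

$$\mathbb E\big[q_jGv_{I_0}Y_{I_0}(j)\big]=q_j\langle Y(j),p_j(W)\rangle,\tag{5}$$

$$\mathbb E\big[-W_{I_0}\mathbf e_{I_0}+(W_{I_1}-q_jGv_{I_1})\mathbf e_{I_1}\big]=-q_jp_j(W).\tag{6}$$

In words, the recipient supplies the treated outcome. The runner-up restores, on average, the weight that the recipient took off the list, and then gives up the weight that $g$ would have treated. The right sides are the increments in (4) and (2), while the quantities averaged on the left do not involve $a_j$. Further runners-up will supply $G$.

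## 5. Weighted Estimation of the Mean Outcome from Runners-up

### 5.1. Estimation algorithm

Fix an integer $r\ge1$ and a cap $B\ge Q$, and take depth $d=2r+1$.

1. Set $W_0=\mathbf 1$.
2. For $j=1,\dots,m$, write $I_l=I_{jl}$ and $v=\rho_jW_{j-1}$, and do the following.

   2.1. Use the last $r$ runners-up to compute
   $$G_j=\frac1B\sum_{k=0}^r\prod_{l=1}^k\Big(1-\frac{v_{I_{r+l}}}B\Big).$$

   2.2. Record $Z_j=q_jG_jv_{I_0}Y_{I_0}$, and set the recipient's weight to zero.

   2.3. For $i\in\{I_1,\dots,I_r\}$, set
   $$W_{ij}=\min\Big\{B,\;W_{i,j-1}+\frac{W_{i,j-1}-q_jG_jv_i}{r}\Big\}.$$
   Leave all other weights unchanged.

   If the ranking has fewer than $d$ names, set $Z_j=0$ and only set the recipient's weight, if any, to zero.
3. Return $\hat\psi=n^{-1}\{\sum_jZ_j+\sum_iW_{im}Y_i\}$.

The weights stay in $[0,B]$ because $q_jG_j\le r+1$. Step 2.1 is an averaged form of geometric resampling [12]. Step 2.3 resembles Efron's redistribution of the mass of censored subjects [13].

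**Theorem 1.** *There is a constant $B_0$, depending only on $\gamma,L,Q$, such that the following holds for each fixed $B\ge B_0$. Under conditions 4.1–4.3, for all $1\le r\le n^{1/8}$,*

$$\mathbb E|\hat\psi-\psi(g)|\le C\big(n^{-1/2}+e^{-cr}\big).$$

The proof is in Appendix B. The observed mean outcome estimates $\psi(g_0)$ with error $O(n^{-1/2})$, so the same bound holds for the effect $\psi(g)-\psi(g_0)$.

### 5.2. The number of names required

Let $\mathcal R_n(d)=\inf_{\tilde\psi}\sup\mathbb E|\tilde\psi-\psi(g)|$. The infimum is over all functions of $g$ and the data at depth $d$. The supremum is over all lists and regimes that satisfy conditions 4.1–4.3.

**Theorem 2.** *Let $\gamma\le1/4$. For all $d\ge1$,*

$$c\big(n^{-1/2}+e^{-Cd}\big)\le\mathcal R_n(d)\le C\big(n^{-1/2}+e^{-cd}\big).$$

*The lower bound holds already for the regime that leaves priority unchanged and multiplies all supply by a fixed $q\in(0,Q]\setminus\{1\}$, with constants depending on $q$.*

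In words, $\psi(g)$ is identified if and only if the depth tends to infinity, however slowly. The smallest depth that permits the rate $n^{-1/2}$ is of order $\log n$. The obstruction at fixed depth is unrecorded variation between *units* in the patients whom they suit. The proof is in Appendix C.

### 5.3. Confidence intervals

Patients on one list are dependent, so resampling them has no automatic justification. We instead use a $t$ statistic across groups, as in [14].

Fix $J\ge2$ and assign patients independently and uniformly to $J$ folds. Take depth $2Jr+1$ and divide the runners-up for each unit into $J$ consecutive blocks of $2r$ names. Run the algorithm $J$ times on all units. Run $h$ uses the recipient and the $h$th block, and starts with weight $J$ on fold $h$ and weight zero elsewhere. Let $\hat\psi^{\bullet}$ and $\hat\sigma$ be the mean and sample standard deviation of the $J$ estimates. Let $t_*$ be the $1-\beta/2$ quantile of the $t$ distribution with $J-1$ degrees of freedom.

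**Theorem 3.** *Fix a sufficiently large $B$, and then a sufficiently large $C_0$. Suppose $C_0\log n\le r\le n^{1/8}$. Along any sequence of lists and regimes satisfying conditions 4.1–4.3, and for every $\delta>0$,*

$$\liminf_{n\to\infty}P\Big(|\hat\psi^{\bullet}-\psi(g)|\le\frac{t_*\hat\sigma}{\sqrt J}+\frac{\delta}{\sqrt n}\Big)\ge1-\beta.$$

The term in $\delta$ guards against a vanishing asymptotic variance. Appendix D shows that the $J$ estimates are asymptotically normal with nonpositive correlations, which makes the interval conservative.

## 6. Estimation from One Runner-up

The analysis in [1] has finitely many intervals and two types of organ. To mirror this, suppose the units form $K$ consecutive batches, such as one for each interval and type. Suppose that $a_j,\rho_j,q_j$ and $Y(j)$ are constant within batch $k$, with values $a_{[k]},\rho_{[k]},q_{[k]}$ and $Y[k]$. Let $m_k\geq 1$ be the size of the batch. Confounding by features of patients remains as general as before.

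Let $N_{ik}$ be the number of units in batch $k$ for which patient $i$ was first runner-up. For $\alpha\in[0,Q/\gamma]^K$, define

$$w_{ik}(\alpha)=\prod_{l\le k}\big(2-\alpha_l\rho_{i[l]}\big)^{N_{il}},\qquad M_k(\alpha;y)=\sum_{i\text{ treated in batch }k}\alpha_k\rho_{i[k]}w_{ik}(\alpha)y_i,\tag{7}$$

with $0^0=1$. Impose the resource constraints by letting $\hat\alpha$ minimize $\sum_k|M_k(\alpha;\mathbf 1)-q_{[k]}m_k|$. Let $\check\psi$ be

$$\frac1n\Big\{\sum_{k=1}^KM_k(\hat\alpha;Y)+\sum_{i\text{ never treated}}w_{iK}(\hat\alpha)Y_i\Big\},$$

truncated to $[0,1]$.

**Theorem 4.** *In the batch model with $K$ fixed, conditions 4.1–4.3 imply $\mathbb E|\check\psi-\psi(g)|\le Cn^{-1/2}$.*

The proof is in Appendix E. To interpret (7), take one batch and $\rho=1$. The inverse probability weight of [1] for an untreated patient with cumulative treatment hazard $\Lambda$ is approximately $e^{-(\alpha-1)\Lambda}$. That patient's number of near misses, $N$, is approximately Poisson with the same mean $\Lambda$, and for a Poisson variable

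$$\mathbb E(2-\alpha)^N=e^{-(\alpha-1)\Lambda}.$$

So the weight that would adjust for every confounder has an observable substitute. This Poisson identity is familiar from species sampling [15] and from the simulation of diffusions [16].

### 6.1. Example

The runner-up cannot be omitted. Take one batch, $n=3m$, $q=3/2$ and $\rho=1$. A random set of $2m$ patients have exponential scores with $a_i=1$, and the others have infinite scores, with $a_i=0$. Condition (3) holds with $\gamma=1/6$. All treated outcomes equal $1/2$.

In one population $Y_i(0)=a_i$, and in another $Y_i(0)=1-a_i$. The data at depth 1 have the same law in both, and $\psi(g_0)=1/2$ in both. Yet $\psi(g)=5/12$ in the first and $7/12$ in the second. Recipients alone thus carry no information about the sign of the effect, whereas one more name per unit gives its value at the parametric rate.

## 7. Conclusion

Competition for a scarce treatment creates interference, but it also produces patients who nearly received each unit. We have shown that their names identify the effects of changes in supply and priority without measured confounders, and we have determined the order of the number of names required.

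Our conditions replace exchangeability and are not implied by it. They have a testable consequence: recipients and runners-up should be balanced on every pre-treatment variable. They exclude lists on which a few patients dominate the competition for each unit, as under first-come-first-served allocation or a strict severity order with frequent acceptance. They should therefore not be assumed for the liver data in [1], which we have not reanalysed. We have also not treated censoring or strategic responses to a new policy.

The constants in our bounds are conservative, and they do not tell an investigator which $r$ and $B$ to use at a given sample size. The exact exponent in Theorem 2 remains open.

## Appendix A: Rankings and the g-formula

We write $\mathbb E_j$ for expectation given everything before unit $j$. A *test vector* is a deterministic vector whose entries have modulus at most 1.

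### A.1. The top of a ranking

**Lemma 1.** *Suppose a set of at most $n$ patients have independent scores satisfying (1), with $S=\sum_ia_i\ge\gamma n/2$. Let $d\le\sqrt n$.*

*(a) The law of the first $d$ names is within $\varepsilon_d=C(d+\log n)^2/n$, in total variation, of the law of $d$ independent draws from $a/S$.*

*(b) Each patient is among the first $d$ names with probability at most $Cd/n$.*

*Proof.* (a) Let $\tau=4(d+\log n)/(\gamma n)\le1$. Compare the point set $\{D_i\}\cap[0,\tau]$ with a Poisson process of rate $a_i$ on $[0,\tau]$. Their one-point configurations have densities $f_i(u)$ and $a_ie^{-a_i\tau}$, which differ by at most $(L+1)\tau$. The Poisson process has two or more points with probability at most $\tau^2$. The two can therefore be coupled for all patients, with total failure probability at most $n(L+2)\tau^2$.

The superposed Poisson process has rate $S$, and its points have independent labels with law $a/S$. If $N$ is its number of points, then

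$$P(N<d)\le2^d\,\mathbb E2^{-N}=2^de^{-S\tau/2}\le1/n.$$

(b) Let $T$ be the $d$th smallest score among patients other than $i$, and let $u_0=\gamma/(4L)$. For $u\le u_0$, the expected number of their scores in $[0,u]$ is at least $(S-1)u-nLu^2/2\ge\gamma nu/4$. The same exponential bound gives $P(T>u)\le2^de^{-\gamma nu/8}$. Hence

$$P(D_i\le T)\le(1+L)\,\mathbb E\min(T,u_0)+P(T>u_0)\le Cd/n.\qquad\square$$

### A.2. Processes that track the counterfactual list

The next two lemmas adapt the usual fluid-limit argument [17] to a state with one coordinate per patient.

**Lemma 2.** *Let real or complex random vectors satisfy*

$$\Delta_j=(1+c_j)\Delta_{j-1}+\zeta_j+e_j,$$

*where $\zeta_j$ is a martingale difference and $c_j$ is deterministic with entries of modulus at most $C/n$. For $\nu\ge1$, let $u_j$ be the supremum of $\|\langle y,\Delta_j\rangle\|_\nu$ over test vectors $y$. Then*

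$$u_j\le C\Big\{u_0+\Big(\sum_{k\le j}\big\||\zeta_k|_1\big\|_{\max(\nu,2)}^2\Big)^{1/2}+\sum_{k\le j}\big\||e_k|_1\big\|_\nu\Big\}.$$

*Proof.* The vectors $y^{(k)}=y\prod_{k<l\le j}(1+c_l)$ are deterministic, and their entries are bounded because $j\le n$. Iteration gives

$$\langle y,\Delta_j\rangle=\langle y^{(0)},\Delta_0\rangle+\sum_{k\le j}\langle y^{(k)},\zeta_k+e_k\rangle.$$

Apply Burkholder's inequality [18] and Minkowski's inequality. $\square$

Define deterministic vectors backwards from $V_m=Y(0)$ by

$$\lambda_j=\langle Y(j)-V_j,p_j(x_{j-1})\rangle,\qquad A_j=b_j\{Y(j)-V_j-\lambda_j\mathbf 1\},\qquad V_{j-1}=V_j+q_jA_j/t_j.$$

By (3), each step multiplies $1+\max_i|V_{ij}|$ by at most $1+2Q/(\gamma n)$. So all entries of $V_j$ and $A_j$ are bounded by $C$. Also $\langle A_j,x_{j-1}\rangle=0$.

**Lemma 3.** *Let $X_j\in[0,B]^n$ and $Z_j\in\mathbb R$ be adapted, and put $T_j=\langle b_j,X_{j-1}\rangle$. Suppose that, for some random $\eta_j\geq0$,*

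$$\begin{aligned}&\big|\mathbb E_j(X_j-X_{j-1})+q_jp_j(X_{j-1})\big|_1+\big|\mathbb E_jZ_j-q_j\langle Y(j),p_j(X_{j-1})\rangle\big|\\&\qquad\le\eta_j+C\,1\{T_j<3\gamma n/4\}.\end{aligned}\tag{8}$$

*Suppose also that, for some $\nu\ge2$ and $H\ge1$, and all $j$ and test vectors $y$,*

$$\big\||X_j-X_{j-1}|_1+|Z_j|\big\|_\nu\le H,\qquad\|\langle y,X_0-\mathbf 1\rangle\|_\nu\le H\sqrt n.$$

*Put $U=H\sqrt n+\sum_j\|\eta_j\|_\nu$.*

*(a) For all $j$ and test vectors $y$, $\|\langle y,X_j-x_j\rangle\|_\nu\le CU$.*

*(b) With $\xi_j=Z_j+\langle V_j,X_j-X_{j-1}\rangle$,*

$$\sum_jZ_j+\langle Y(0),X_m\rangle-n\bar\psi(g)=\langle V_0,X_0-\mathbf 1\rangle+\sum_j(\xi_j-\mathbb E_j\xi_j)+\mathrm{Rem},\tag{9}$$

*where $\mathbb E|\mathrm{Rem}|\le C(U^2/n+\sum_j\mathbb E\eta_j)$.*

*Proof.* (a) Let $\Delta_j=X_j-x_j$, so that $T_j-t_j=\langle b_j,\Delta_{j-1}\rangle$. We have

$$p_j(X_{j-1})-b_jX_{j-1}/t_j=(1-T_j/t_j)\,p_j(X_{j-1}).$$

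By (3), both the $\ell^1$ norm of this vector and the indicator in (8) are at most $C|\langle b_j,\Delta_{j-1}\rangle|/n$. So Lemma 2 applies with $c_j=-q_jb_j/t_j$, $\zeta_j=X_j-\mathbb E_jX_j$ and

$$|e_j|_1\le\eta_j+C|\langle b_j,\Delta_{j-1}\rangle|/n.$$

It gives $u_j\le CU+(C/n)\sum_{k<j}u_k$. The discrete Gronwall inequality completes the argument.

(b) Summation by parts and $\langle A_j,x_{j-1}\rangle=0$ give

$$\sum_jZ_j+\langle Y(0),X_m\rangle=\langle V_0,X_0\rangle+\sum_j\big\{\xi_j-q_j\langle A_j,\Delta_{j-1}\rangle/t_j\big\}.$$

The same calculation for (2) gives $n\bar\psi(g)=\langle V_0,\mathbf 1\rangle+\sum_jq_j\lambda_j$. Therefore

$$\mathrm{Rem}=\sum_j\big\{\mathbb E_j\xi_j-q_j\lambda_j-q_j\langle A_j,\Delta_{j-1}\rangle/t_j\big\}.$$

If $T_j\ge3\gamma n/4$, then (8) yields $\mathbb E_j\xi_j=q_j\lambda_j+q_j\langle A_j,\Delta_{j-1}\rangle/T_j+O(\eta_j)$. The $j$th term then has modulus at most

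$$C|\langle A_j,\Delta_{j-1}\rangle|\,|\langle b_j,\Delta_{j-1}\rangle|/n^2+C\eta_j.$$

Otherwise its modulus is at most $C+C\eta_j\le C\langle b_j,\Delta_{j-1}\rangle^2/n^2+C\eta_j$. Now use (a) and the Cauchy–Schwarz inequality. $\square$

**Corollary 1.** *We have $|\psi(g)-\bar\psi(g)|\le C(\log n)^2/n$. Moreover,*

$$\mathbb E\Big|\frac1n\sum_iY_i-\psi(g_0)\Big|\le Cn^{-1/2},\qquad\|S_j-s_j\|_2\le C\sqrt n,\qquad P\big(\min_jS_j<\gamma n/2\big)\le Cn^{-10}.$$

*Proof.* Run the list under $g$. Let $X_j$ indicate who is untreated after all units replacing unit $j$, and let $Z_j$ be the total outcome of their recipients. Passing patients over turns $f_{ij}$ into $\rho_{ij}f_{ij}$, which satisfies (1) with $b_{ij}$ in place of $a_{ij}$.

Suppose $T_j\ge3\gamma n/4$. Removing at most $Q+1$ patients leaves total weight at least $\gamma n/2$ and changes $p_j(X_{j-1})$ by at most $C/n$ in $\ell^1$. Lemma 1(a) with $d=1$ therefore gives (8) with $\eta_j=C(\log n)^2/n$. The increments are bounded, so $U\le C\sqrt n$ for every fixed $\nu$.

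Taking expectations in (9) proves the first claim. For the others, take $g=g_0$ and use (9), Lemma 3(a) with $\nu=2$, and Lemma 3(a) with $\nu=22$ followed by a union bound, respectively. $\square$

## Appendix B: Proof of Theorem 1

We treat any one run of the $J$-fold algorithm in Section 5.3. Theorem 1 is the case $J=1$. We verify the hypotheses of Lemma 3 with $X_j=W_j$ and $\nu=2$. The initial condition holds because the entries of $W_0$ are independent and bounded, with mean 1. Treated patients have weight zero, so the left side of (9) is $n\{\hat\psi-\bar\psi(g)\}$.

### B.1. Conditional means

Before the cap is applied, the increment of $W$ is

$$-W_{I_0,j-1}\mathbf e_{I_0}+\frac1r\sum_{l=1}^r\big(W_{I_l,j-1}-q_jG_jv_{I_l}\big)\mathbf e_{I_l}.\tag{10}$$

This expression and $Z_j=q_jG_jv_{I_0}Y_{I_0}(j)$ make sense even if names repeat. The sum of their norms is at most $C(1+G_j)\le Cr$. The cap can only reduce that sum.

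Suppose first that the names are independent draws from $\pi_j$. Put $\mu=\langle\pi_j,v\rangle=T_j/S_j$. If $\mu>0$, summing a geometric series gives

$$\mathbb E_jG_j=(1-\theta)/\mu,\qquad\theta=(1-\mu/B)^{r+1}.$$

As in (5) and (6), the means of (10) and $Z_j$ are

$$-(1-\theta)q_jp_j(W_{j-1})\quad\text{and}\quad(1-\theta)q_j\langle Y(j),p_j(W_{j-1})\rangle.$$

Both means vanish if $\mu=0$. If $T_j\ge3\gamma n/4$, then $\mu\ge3\gamma/4$, so $\theta\le e^{-cr}$. Since $0\le v_i\le B$, Minkowski's inequality also gives

$$(\mathbb E_jG_j^2)^{1/2}\le B^{-1}\sum_{k\ge0}(1-\mu/B)^{k/2}\le2/\mu.\tag{11}$$

Now return to the actual ranking. When $S_j\ge\gamma n/2$, Lemma 1(a) changes the two means by at most $Cr\varepsilon_d\le Cn^{-5/8}$. This includes the event that the ranking is too short. Thus (8) holds with

$$\eta_j=C\big(e^{-cr}+n^{-5/8}+r\,1\{S_j<\gamma n/2\}\big)+\kappa_j,$$

where $\kappa_j$ is the conditional mean of the weight removed by the cap.

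### B.2. The cap

By Lemma 1(b), when $S_j\geq\gamma n/2$ a patient appears among the recorded names with conditional probability at most $C_1r/n$. Here $C_1$ does not depend on $B$. Let $N^*_{ij}$ count the appearances of patient $i$ at such units, up to unit $j$. Iterated conditioning gives $\mathbb Ee^{N^*_{ij}}\le e^{2C_1r}$.

An update multiplies a weight by at most $1+1/r$. So the cap can bind for a patient only when the number of appearances, including the current one, exceeds $r\log(B/J)$. It then removes at most $B/r$. Hence

$$\kappa_j\le\frac{BC_1}{n}\#\{i:N^*_{i,j-1}+1>r\log(B/J)\}+B\,1\{\min_{k\le j}S_k<\gamma n/2\}.$$

Take $B\ge B_0=\max\{Q,Je^{2C_1+1}\}$. Each patient belongs to the displayed set with probability at most $e^{1-r}$. By Corollary 1, $\|\kappa_j\|_2\le C(e^{-r/2}+n^{-5})$. Consequently

$$\|\eta_j\|_2\le C(e^{-cr}+n^{-5/8}).\tag{12}$$

### B.3. Completion of the proof

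Apply Lemma 3(a) with the crude bound $H=Cr$. Chebyshev's inequality gives

$$P(T_j<3\gamma n/4)\le C(r^2/n+e^{-cr}).$$

Together with (11), Lemma 1(a) and Corollary 1, this implies

$$\mathbb E\big(|W_j-W_{j-1}|_1+|Z_j|\big)^2\le C+Cr^2\big(\varepsilon_d+r^2/n+e^{-cr}+n^{-10}\big)\le C.$$

We may therefore apply Lemma 3 again with $H=C$, so that $U\le C(\sqrt n+ne^{-cr})$. The first two terms on the right of (9) have $L^2$ norm $O(\sqrt n)$, and

$$\mathbb E|\mathrm{Rem}|\le C(n^{3/8}+ne^{-cr}).\tag{13}$$

Divide by $n$ and use Corollary 1. $\square$

## Appendix C: Proof of Theorem 2

The upper bound is trivial for $d\le2$. Otherwise, use Theorem 1 with $r=\min\{\lfloor(d-1)/2\rfloor,\lfloor n^{1/8}\rfloor\}$.

For the lower bound, let $q_j=q$ and $\rho=1$. We use exponential scores with rates $a_{ij}$, which satisfy (1) with $L=1$.

### C.1. The parametric term

Let all rates be 1 and let $m=\lfloor n/(2Q)\rfloor$. Put $Y_i(0)=0$ and $Y_i(j)=y_i$ for $j\ge1$, where the $y_i$ are independent fair bits under the prior. By symmetry, $\psi(g)=qmn^{-2}\sum_iy_i$. Given data of any depth, $n-m$ of the bits remain independent and fair. The Bayes risk is therefore at least $cn^{-1/2}$.

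### C.2. Two priors with different policy values

We may now assume $d\le\log n$. We use moment matching, in the manner of [19]. Put

$$k=\Big\lfloor\frac n{20Q}\Big\rfloor,\quad n_2=\Big\lfloor\frac n2\Big\rfloor-k,\quad n_1=n-n_2,\quad m_1=n_1-n_2,\quad m_2=\Big\lfloor\frac{|q-1|k}{q+1}\Big\rfloor.$$

There are two known groups of patients, of sizes $n_1$ and $n_2$. The first $m_1$ units have rate 1 in group 1 and rate 0 in group 2. Each of the next $m_2$ units has rates $z_j$ and $1-z_j$ in the two groups. All potential outcomes equal $1/2$, except that $Y_i(j)=(1+\sigma_j)/2$ when $i$ is in group 1 and $j>m_1$. Here $\sigma_j\in\{-1,1\}$.

Let $\phi$ be the shifted Legendre polynomial of degree $d+1$,

$$\phi(z)=\frac1{(d+1)!}\Big(\frac{\partial}{\partial z}\Big)^{d+1}(z^2-z)^{d+1}.$$

On $[0,1]$, it satisfies $|\phi|\le1$ and is orthogonal to all polynomials of degree at most $d$. Under the priors $\Pi_+$ and $\Pi_-$, the pairs $(z_j,\sigma_j)$ are independent, $z_j$ is uniform on $[0,1]$, and

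$$\mathbb E(\sigma_j\mid z_j)=\pm\omega\phi(z_j).$$

We choose $0<\omega\le1/2$ below.

Under either regime, recursion (2) removes total mass at most $Q(3k+1)$. Both group masses thus stay above $n/4$, and (3) holds. Under $g$, the two masses differ by $(1-q)m_1$ after unit $m_1$, where $m_1\geq2k$. Later units change this difference by at most $qm_2\le|q-1|k$.

For $j>m_1$, let $\ell_j$ be the ratio of the mass of group 1 to that of group 2 before unit $j$. Then $\ell_j\in[1/4,4]$, the sign of $1-\ell_j$ is fixed, and $|1-\ell_j|\ge c$. Moreover, $\ell_j$ depends only on earlier values of $z$. Formula (4) becomes

$$\bar\psi(g)=\frac12+\frac q{2n}\sum_{j>m_1}\sigma_jF_j(z_j),\qquad F_j(z)=\frac{\ell_jz}{1+(\ell_j-1)z}.$$

Integrating by parts $d+1$ times gives

$$\int_0^1\phi F_j\,dz=\ell_j(1-\ell_j)^d\int_0^1\frac{\{z(1-z)\}^{d+1}}{\{1+(\ell_j-1)z\}^{d+2}}\,dz.$$

This has a fixed sign and modulus at least $e^{-Cd}$. The variables $\sigma_jF_j(z_j)\mp\omega\int\phi F_j$ are bounded martingale differences under $\Pi_\pm$. Since $m_2\ge cn$, Corollary 1 gives

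$$\psi(g)=\tfrac12\pm\Gamma+E,\qquad|\Gamma|\ge\omega e^{-Cd},\qquad\mathbb E|E|\le Cn^{-1/2},\tag{14}$$

where the random variable $\Gamma$ has the same fixed sign under both priors.

### C.3. The priors cannot be reliably distinguished

Reveal each $\sigma_j$ to the investigator along with the names for unit $j$. The outcomes are then functions of these data. The first $m_1$ rankings have the same law under both priors.

Before a later unit $j$, let $n_1'$ and $n_2'$ be the numbers untreated in the two groups. Their difference is zero after unit $m_1$ and then moves by $\pm1$ at each unit. Since $z_j$ is uniform, the recipient comes from the larger group with conditional probability at least $1/2$. Hence $\mathbb E(n_1'-n_2')^2\le m_2\le n$.

Let $P(w\mid z)$ be the conditional probability that the first $d$ names have group labels $w\in\{1,2\}^d$. Given $w$, the names are uniform without replacement within groups and carry no further information about $(z_j,\sigma_j)$.

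By the memoryless property, $P(w\mid z)$ is a product of $d$ factors. Each is $zn_1''/\{zn_1''+(1-z)n_2''\}$ or its complement, where $n_1'',n_2''$ count the untreated patients not yet named. Each factor therefore equals $z$ or $1-z$ times a number in $[e^{-\delta_j},e^{\delta_j}]$, where

$$\delta_j=C(|n_1'-n_2'|+d)/n.$$

So $P(w\mid z)$ is within a factor $e^{d\delta_j}$ of a polynomial of degree $d$. Orthogonality gives

$$|\beta_j|\le\min\{1,e^{d\delta_j}-1\}\le2d\delta_j,\qquad\text{where }\beta_j=\frac{\int\phi(z)P(w\mid z)\,dz}{\int P(w\mid z)\,dz}.$$

Given the past, the names have the same law under both priors. Given also the names, $\sigma_j$ has mean $\pm\omega\beta_j$. Two laws on $\{-1,1\}$ with means $\pm y$, $|y|\le1/2$, have Kullback–Leibler divergence at most $4y^2$. By the chain rule, the divergence between the two laws of the data is at most

$$16\omega^2d^2\sum_{j>m_1}\mathbb E\delta_j^2\le C\omega^2d^2.$$

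Take $\omega=c/d$ with $c$ small. Pinsker's inequality then bounds the total variation distance by $1/2$.

Under one of the priors, any estimator thus fails to lie on the same side of $1/2$ as $1/2\pm\Gamma$ with probability at least $1/4$. By (14), $\mathcal R_n(d)\ge e^{-Cd}-Cn^{-1/2}$. Adding a suitable multiple of the bound in C.1 proves the theorem. $\square$

## Appendix D: Proof of Theorem 3

Superscripts $h$ index the runs. Choose $C_0$ so that $e^{-cr}\le1/n$. By (9), (13) and Corollary 1,

$$\sqrt n\{\hat\psi^h-\psi(g)\}=n^{-1/2}\Big\{\langle V_0,W_0^h-\mathbf 1\rangle+\sum_j(\xi_j^h-\mathbb E_j\xi_j^h)\Big\}+o_P(1).\tag{15}$$

Reveal the fold labels one at a time, and then the units. The leading term of (15) is a $J$-dimensional martingale with increments bounded by $Cr/\sqrt n\to0$.

We claim that its predictable covariance is $\Sigma_n+o_P(1)$, where $\Sigma_n$ is deterministic and bounded, with equal diagonal entries and equal nonpositive off-diagonal entries. The fold labels contribute variance $(J-1)n^{-1}\sum_iV_{i0}^2$ and covariance $-n^{-1}\sum_iV_{i0}^2$, which have this form. It remains to treat the units.

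### D.1. Reduction to independent names

Write $\approx$ when a difference tends to zero in $L^1$, uniformly in $j$. For a vector $y$, write $\pi(y)=\langle\pi_j,y\rangle$.

By Appendix B and Corollary 1, the events $S_j<\gamma n/2$ and $T_j^h<3\gamma n/4$ have probability $O(1/n)$. Also $|\xi_j^h|\le Cr$ and $r^2(\varepsilon_d+1/n)\to0$. The weight removed by the cap is at most $B$, and its mean tends to zero. In calculating conditional second moments up to $\approx$, we may therefore ignore these events and the cap, and take the names to be independent draws from $\pi_j$.

By (11), replacing the averages over runners-up in $\xi_j^h$ by their $\pi_j$-means has $L^2$ cost $O(r^{-1/2})$. Up to this error and a predictable additive term, $\xi_j^h$ equals

$$q_jG_j^h\big\{v^h_{I_0}Y_{I_0}(j)-\pi(V_jv^h)\big\}-W^h_{I_0,j-1}V_{I_0,j}.\tag{16}$$

Here $I_0,G_j^1,\dots,G_j^J$ are conditionally independent.

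### D.2. Variances

Extending the series for $G_j^h$ to infinity changes it by $O(e^{-cr})$ in $L^2$. The infinite series $G$ satisfies $G=B^{-1}+(1-v^h_I/B)G'$, where $I\sim\pi_j$ and $G'$ is a copy of $G$ independent of $I$. With $\mu=\pi(v^h)$, it follows that

$$\mathbb E_jG=\frac1\mu,\qquad\mathbb E_jG^2=\frac{2B/\mu-1}{2B\mu-\pi((v^h)^2)}.$$

The last denominator is at least $B\mu\geq 3B\gamma/4$. Up to $\approx$, the conditional variance of (16) is thus a Lipschitz function of finitely many averages $\pi(yW^h_{j-1})$ and $\pi(y(W^h_{j-1})^2)$. The vectors $y$ are bounded and deterministic, and do not depend on $h$.

For the first kind of average, Lemma 3(a) and Corollary 1 give

$$\pi(yW_{j-1}^h)\approx\langle ya_j,x_{j-1}\rangle/s_j.\tag{17}$$

For the second, expand the square in step 2.3. The conditional mean increment of $(W^h)^2$ is

$$\pi_j(W^h_{j-1})^2\big(1-2q_j\rho_j\mathbb E_jG_j^h\big),$$

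with an additional term of $\ell^1$ norm $O(1/r)$. By (17), this increment equals $c_j(W^h_{j-1})^2+e_j$, where

$$c_j=a_j/s_j-2q_jb_j/t_j,\qquad|e_j|_1\approx0.$$

The increments have $\ell^1$ norms bounded in $L^2$, and the initial squares are independent with mean $J$. Lemma 2 with $\nu=1$ gives

$$\pi\big(y(W^h_{j-1})^2\big)\approx\frac J{s_j}\Big\langle ya_j,\prod_{k<j}(1+c_k)\Big\rangle.$$

Hence the conditional variance of $\xi_j^h$ is, up to $\approx$, a bounded deterministic number that does not depend on $h$.

### D.3. Covariances and coverage

Given $I_0$, the variables (16) are independent across runs. Their conditional means are $\varphi^h_{I_0}$ plus predictable terms, where

$$\varphi^h=W^h_{j-1}\big\{q_j\rho_jY(j)\,\mathbb E_jG_j^h-V_j\big\}.$$

A weight that starts at zero stays at zero. So $\varphi^h\varphi^{h'}=0$ for $h\ne h'$, and the conditional covariance is $-\pi(\varphi^h)\pi(\varphi^{h'})$. By (17), both factors are approximately the same deterministic number. This proves the claim about $\Sigma_n$.

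Every subsequence has a further subsequence along which $\Sigma_n$ converges. Along it, the martingale central limit theorem [18] applies, since the increments vanish uniformly and the predictable covariance converges in probability to a constant. Thus (15) converges jointly to a centred normal vector with common variance $\sigma^2$ and common covariance $\kappa\le0$.

The mean of the coordinates of this vector has variance

$$\{\sigma^2+(J-1)\kappa\}/J\le(\sigma^2-\kappa)/J.$$

It is independent of their sample variance, which has law $(\sigma^2-\kappa)\chi^2_{J-1}/(J-1)$. The limiting $t$ interval therefore covers zero with probability at least $1-\beta$, also when the law is degenerate. Enlarging it by $\delta$ gives an event containing an open set of probability at least $1-\beta$. The portmanteau theorem completes the proof. $\square$

## Appendix E: Proof of Theorem 4

### E.1. A uniform approximation

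Let $\bar\alpha=Q/\gamma$. Fix a *complex* vector $\alpha$ with $|\alpha_k|\le2\bar\alpha$, and let $\alpha_{(j)}$ be its entry for the batch containing unit $j$. For a test vector $y$, define

$$X_{ij}=R_{ij}\prod_{l\le j:\,I_{l1}=i}(2-\alpha_{(l)}\rho_{il}),\qquad Z_j=\alpha_{(j)}(\rho_jX_{j-1}y)_{I_{j0}},\qquad z_j=\prod_{l\le j}\big(1-\alpha_{(l)}b_l/s_l\big),$$

with $Z_j=0$ if the unit is discarded. Then $M_k(\alpha;y)$ is the sum of $Z_j$ over batch $k$, and $X_m$ contains the final weights of the untreated patients.

From the first unit with $S_j<\gamma n/2$ onwards, redefine

$$X_j=(1-\alpha_{(j)}b_j/s_j)X_{j-1},\qquad Z_j=\alpha_{(j)}\langle yb_j,X_{j-1}\rangle/s_j.$$

This changes the processes only on an event of probability $O(n^{-10})$, the same for all $\alpha$. That event is negligible because $\check\psi\in[0,1]$.

Let $N_i^*$ count the times that patient $i$ is first runner-up before this modification. Then $|X_{ij}|\le C(2+2\bar\alpha)^{N_i^*}$. Lemma 1(b) and iterated conditioning give $\mathbb E|X_{ij}|^8\le C$. Hence $\mathbb E\max_i|X_{ij}|\le Cn^{1/8}$. A second use of Lemma 1(b) gives

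$$\mathbb E\big(|X_j-X_{j-1}|_1+|Z_j|\big)^2\le\frac Cn\sum_i\mathbb E|X_{i,j-1}|^2\le C.$$

Before the modification, and when there are at least two names, the increment of $X$ is

$$-X_{I_{j0},j-1}\mathbf e_{I_{j0}}+(1-\alpha_{(j)}\rho_{I_{j1},j})X_{I_{j1},j-1}\mathbf e_{I_{j1}}.$$

For independent draws from $\pi_j$, its mean is $-\alpha_{(j)}b_jX_{j-1}/S_j$, and that of $Z_j$ is $\alpha_{(j)}\langle yb_j,X_{j-1}\rangle/S_j$. Passing to the actual ranking and replacing $S_j$ by $s_j$ changes these means by at most

$$C\varepsilon_2\max_i|X_{i,j-1}|+C|X_{j-1}|_1|S_j-s_j|/n^2.$$

By Corollary 1, this has expectation $O(n^{-1/2})$. Lemma 2 now gives $\mathbb E|\langle y,X_j-z_j\rangle|\le C\sqrt n$ for every test vector.

Let $j_k$ be the last unit of batch $k$, with $j_0=0$. Split each $Z_j$ into its conditional mean and a martingale difference, and use $\alpha_{(j)}b_jz_{j-1}/s_j=z_{j-1}-z_j$. Summing over the batch gives

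$$\mathbb E\big|M_k(\alpha;y)-\langle y,z_{j_{k-1}}-z_{j_k}\rangle\big|\le C\sqrt n.$$

Both errors are polynomials in $\alpha$. By Cauchy's integral formula, the supremum of the modulus of a polynomial over $[0,\bar\alpha]^K$ is at most $2^K$ times its average modulus on the torus $|\alpha_k|=2\bar\alpha$. Both bounds therefore remain true with a supremum over $[0,\bar\alpha]^K$ inside the expectation.

### E.2. The resource constraints determine the list

Define

$$\theta_k=\sum_{j\text{ in batch }k}\frac1{s_j},\qquad\chi_k(\alpha)=\exp\Big(-\sum_{l\le k}\alpha_l\theta_lb_{[l]}\Big),\qquad\alpha_k^*=\frac1{\theta_k}\sum_{j\text{ in batch }k}\frac{q_j}{t_j},$$

where the exponential is coordinatewise. Since $s_j\le n$ and $t_j\geq\gamma n$, we have $\alpha^*\in[0,\bar\alpha]^K$. Expanding logarithms gives, uniformly in the coordinates and in $\alpha\in[0,\bar\alpha]^K$,

$$z_{j_k}=\chi_k(\alpha)+O(1/n),\qquad x_{j_k}=\chi_k(\alpha^*)+O(1/n).$$

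By E.1, there is a random variable $\mathcal E\geq1$ with $\mathbb E\mathcal E\le C\sqrt n$ that bounds

$$\big|M_k(\alpha;y)-\langle y,\chi_{k-1}(\alpha)-\chi_k(\alpha)\rangle\big|\quad\text{and}\quad\big|\langle Y(0),X_m-\chi_K(\alpha)\rangle\big|\tag{18}$$

for all $\alpha\in[0,\bar\alpha]^K$, all $k$, and $y\in\{\mathbf 1,Y[k]\}$.

By (2), $\langle\mathbf 1,\chi_{k-1}(\alpha^*)-\chi_k(\alpha^*)\rangle=q_{[k]}m_k+O(1)$. So the criterion defining $\hat\alpha$ is at most $C\mathcal E$ at $\alpha^*$, and hence also at $\hat\alpha$. Summing over batches gives

$$|\langle\mathbf 1,\chi_k(\hat\alpha)-\chi_k(\alpha^*)\rangle|\le C\mathcal E\qquad\text{for all }k.\tag{19}$$

Let $d_k=|\chi_k(\hat\alpha)-\chi_k(\alpha^*)|_1$, so that $d_0=0$. Put $\chi'=\chi_{k-1}(\alpha^*)\exp(-\hat\alpha_k\theta_kb_{[k]})$. Then $|\chi_k(\hat\alpha)-\chi'|_1\le d_{k-1}$.

The coordinates of $\chi'-\chi_k(\alpha^*)$ are either all nonnegative or all nonpositive. Its $\ell^1$ norm therefore equals the modulus of their sum, which is at most $d_{k-1}+C\mathcal E$ by (19). Thus $d_k\le2d_{k-1}+C\mathcal E$, and $d_k\le C\mathcal E$ for every $k\le K$.

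Finally, (4) can be written as

$$n\bar\psi(g)=\sum_k\langle Y[k],\chi_{k-1}(\alpha^*)-\chi_k(\alpha^*)\rangle+\langle Y(0),\chi_K(\alpha^*)\rangle+O(1).$$

By (18) and the bound on $d_k$, we have $|\check\psi-\bar\psi(g)|\le C\mathcal E/n$ outside the negligible event in E.1. Taking expectations and applying Corollary 1 completes the proof. $\square$
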